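# One Step at a Time: A Short Proof that Monotone DNF Is Learnable from a Randomly Fallible Teacher

Claude

*Autonomous unpublished manuscript*

**Abstract.** Angluin and Slonim (1994) proved that monotone DNF formulas can be learned in polynomial time from equivalence queries and a membership oracle that permanently withholds each answer with a fixed probability $p<1$. We give a short, self-contained proof of their theorem, for their own algorithm. The proof shows that a descent from a positive counterexample ends exactly at a term of the target with probability at least $\prod_{k\ge1}(1-p^k)$. It makes no use of the deep search on which the original analysis depends. Consequently, deleting one variable at a time suffices, the learner need not know $p$, and the expected $O(mn^2)$ query bound that they obtained for $p\le\frac12$ holds for every fixed $p<1$.

**Keywords:** exact learning, monotone DNF formulas, equivalence queries, incomplete membership oracle, persistent omissions

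## 1. Introduction

Suppose a program crashes whenever certain combinations of modules are loaded, and an engineer wants to list those combinations. Given a crash report, she unloads one module, checks that the crash still occurs, and repeats until nothing more can be unloaded. Unfortunately, some configurations cannot be tested. She may therefore get stuck with modules to spare, because every useful next experiment is unavailable. If nine configurations in ten are untestable, must she try unloading several modules at once?

When the untestable configurations are random, she need not. With $k$ modules to spare she has $k$ useful experiments, and all are unavailable with probability $p^k$. Each step lowers $k$, so she reaches a minimal combination with probability at least $(1-p)(1-p^2)(1-p^3)\cdots$. This is a positive constant for every $p<1$. This paper turns that observation into a proof of the main theorem of Angluin and Slonim (1994, Theorem 5).

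### 1.1. Related Work

Monotone DNF formulas with $m$ terms and $n$ variables are learnable in polynomial time from equivalence and membership queries (Valiant, 1984; Angluin, 1988). Angluin and Slonim (1994) introduce random omissions and overcome them by searching to a depth $d$ that grows with $p$. Angluin, Kriķis, Sloan, and Turán (1997) study omissions chosen by an adversary.

Bshouty and Eiron (2002) give a different algorithm for random omissions, with an expected $O((mn/(1-p))^2)$ queries. Their dependence on $p$ is far better than ours. Their bound is quadratic in $m$, however, and does not concern the algorithm of the theorem proved here. This comparison is with their stated result; we have not examined their proof.

For a one-term target, the product above is the elementary estimate for a greedy monotone path in a randomly thinned cube, and we claim no novelty for that calculation. Much finer results on monotone paths, with edges deleted instead of vertices, appear in Fill and Pemantle (1993) and Anastos, Diskin, Elboim, and Krivelevich (2023).

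### 1.2. Overview of the Model

The model is that of Angluin and Slonim. The learner must identify a target formula $h_*$. An *equivalence query* proposes a formula $h$. The reply either confirms that $h$ is equivalent to $h_*$ or supplies a *counterexample* $v$ with $h(v)\ne h_*(v)$.

A *membership query* asks for $h_*(v)$. Each vector $v$ is *hidden* independently with probability $p$. The *incomplete membership oracle* always replies "I don't know" on a hidden vector, and gives the correct "yes" or "no" on any other.

Counterexamples are chosen by an *on-line* adversary, which knows the target and the history of the run but not which unqueried vectors are hidden. Thus, conditional on the history, the unqueried vectors are still hidden independently with probability $p$.

### 1.3. Discussion of the Proof

We take three things from Angluin and Slonim: the algorithm, the observation that it never asks about a positive example twice, and the plan of inducting along the descent. Everything we use is proved below.

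Their analysis shows that the descent probably stops *near* a term of the target. It proves an exponential lower bound on the number of positive examples within distance $d$ below a vector, and constructs an injection to show that this number falls at each step. It then adds up the probabilities of stopping early and calibrates $d$ to make the sum at most $\frac12$. A theorem of Karp (1991) on probabilistic recurrences supplies the tail bound.

We multiply the probabilities of continuing instead. A sum of failure probabilities can exceed one, which is what forces the deep search, but the product never vanishes. So we can ask the descent to stop *at* a term, and measure progress by a height that decreases by definition. The counting lemma, the injection and the calibration all disappear. The standard exponential moment method (Chernoff, 1952) replaces Karp's theorem. The whole proof consists of Lemma 1 and Theorem 2.

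## 2. Preliminaries

Order $\{0,1\}^n$ componentwise, and let the *weight* $|v|$ be the number of ones in $v$. If $w<v$, then $w$ is a *proper descendant* of $v$. It is a *proper $d$-descendant* if also $|v|-|w|\le d$, and a *child* if $|v|-|w|=1$. A vector has at most $n^d$ proper $d$-descendants.

We identify a term with the least vector satisfying it. A monotone DNF formula $h$ is then a set of vectors, and $h(v)=1$ exactly when $w\le v$ for some $w\in h$. A vector $v$ is *positive* if $h_*(v)=1$, and *negative* otherwise. A *minterm* is a minimal positive vector. Each minterm is a term of $h_*$, so there are at most $m$ of them.

The *height* of a positive vector $v$ is the largest value of $|v|-|w|$ over positive $w\le v$. For example, if $h_*=x_1+x_2x_3x_4$, then **1111**, **1110** and **0111** have heights 3, 2 and 0. The vectors of height 0 are the minterms, and a positive proper descendant of $v$ has smaller height than $v$.

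For $0<p<1$, put

$$c_k=\prod_{j=1}^{k}(1-p^j),\qquad c=\prod_{j=1}^{\infty}(1-p^j).$$

Then $1=c_0\ge c_1\ge\cdots\ge c$, and $c>0$ because $\sum_j p^j$ converges.

## 3. Descending with Incomplete Membership Queries

Angluin and Slonim's reduction procedure moves down whenever it hears "yes," and collects the hidden vectors it meets in a set $Q$. Its search depth is an integer $d\ge1$. The reader may keep $d=1$ in mind, since the argument is the same for all $d$.

```
Reduce1(v, d, Q):
    For each proper d-descendant y of v, heaviest first
        Ask a membership query on y
        If the reply is "I don't know", put y in Q
        If the reply is "yes", return Reduce1(y, d, Q)
    Return (v, Q)
```

**Lemma 1** *Suppose* **Reduce1** *is called on a positive vector $v$ of height $k$, and no positive proper descendant of $v$ has been queried. Then, conditional on the history, the returned vector is a minterm with probability at least $c_k$.*

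**Proof:** We use induction on $k$. If $k=0$, then $v$ is a minterm, no reply is "yes," and $v$ is returned.

Let $k\ge1$, and choose a positive $w\le v$ with $|v|-|w|=k$. The $k$ children of $v$ that are $\ge w$ are positive, hence unqueried. With probability $1-p^k$ they are not all hidden, in which case the procedure recurses.

Whenever it recurses, it does so on a positive $y<v$, whose height is at most $k-1$. The vectors queried in reaching $y$ have weight at least $|y|$, so the positive proper descendants of $y$ are still unqueried. By induction, the recursive call returns a minterm with conditional probability at least $c_{k-1}$. The overall probability is therefore at least $(1-p^k)c_{k-1}=c_k$. ■

## 4. The Learning Algorithm

The learning algorithm, also Angluin and Slonim's, treats the hidden vectors it has met as terms until a counterexample refutes them.

```
Learn-mDNF:
    h := the empty formula
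    While an equivalence query on h yields a counterexample v
        If h(v) = 1
            Delete from h every term w ≤ v
        Else
            (y, Q) := Reduce1(v, d, ∅)
            h := h ∪ {y} ∪ Q
    Output h
```

**Theorem 2** *Fix $0<p<1$ and any integer $d\ge1$. There is a polynomial $q(n,m,s)$ such that the following holds for every monotone DNF target $h_*$ with $m$ terms over $n$ variables and every $s>0$. With probability at least $1-e^{-s}$,* **Learn-mDNF** *outputs a formula equivalent to $h_*$ within $q(n,m,s)$ steps. The expected number of queries is at most $4mn^{d+1}/c+1$.*

**Proof:** Any output has passed an equivalence query, so only the cost is in question. Call each execution of the Else branch a *round*, and let $N$ be the number of rounds. A round *succeeds* if it adds a new minterm to $h$. A deleted term lies below a negative vector, so positive terms are never deleted. In particular, at most $m$ rounds succeed.

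*Each round succeeds with probability at least $c$, conditional on the history.* The round begins with a positive $v$ such that $h(v)=0$. Suppose an earlier round queried a positive $w\le v$. If the reply was "I don't know," then $w$ became a term. If it was "yes," then that round ended at a positive vector $\le w$, which became a term. Either term would still be in $h$, contradicting $h(v)=0$. Hence Lemma 1 applies, and with probability at least $c$ the round returns a minterm $y\le v$. This minterm is new, because $h(v)=0$.

*There are few rounds.* The expected number of successes is at least $c\sum_{j\ge1}\Pr[N\ge j]=c\,\mathrm{E}[N]$, so $\mathrm{E}[N]\le m/c$.

For the tail, let $S_j$ count the successes in the first $j$ rounds. Put $Z_j=2^{-S_j}$ if $N\ge j$, and $Z_j=0$ otherwise. Then $Z_0=1$, and each round halves this quantity with conditional probability at least $c$. Thus $\mathrm{E}[Z_j]\le(1-c/2)^j$. Since $Z_j\ge2^{-m}$ whenever $N\ge j$,

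$$\Pr[N\ge j]\le 2^m(1-c/2)^j\le e^{m-cj/2}.$$

Taking $j=\lceil 2(m+s)/c\rceil$ shows that $N<2(m+s)/c$ with probability at least $1-e^{-s}$.

*The rounds account for all the work.* A round searches below at most $n$ nonzero vectors, so it makes at most $n^{d+1}$ membership queries and adds at most $n^{d+1}+1$ terms. Every equivalence query but the last either starts a round or deletes a term. The total number of queries is therefore at most

$$Nn^{d+1}+N+N(n^{d+1}+1)+1\le4Nn^{d+1}+1.$$

This quantity also bounds the size of $h$, so the running time is polynomial in $n$ and $N$. The two bounds on $N$ give the two assertions. ■

Theorem 5 of Angluin and Slonim is the case $d=\lceil f(p)\rceil$, where

$$f(p)=\log_2\left(2+\frac{1+\log_2(1/(1-p))}{\log_2(1/p)}\right)-1.$$

Since $f(p)>0$, this depth is at least 1, and their theorem follows as stated.

We are also free to take $d=1$. The algorithm then makes an expected $O(mn^2)$ queries for every fixed $p<1$, with $p$ affecting only the constant. Angluin and Slonim need an upper bound on $p$ to choose $d$, and ask whether $p$ can be estimated during the run. For polynomial time at fixed $p$, no estimate is necessary.

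**Remark.** The original analysis gives success probability $\frac12$ per round when $d\ge f(p)$. The theorem does not require this constant, but heights recover it too. A round that stops at a vector $y$ of height at most $d$ succeeds, since every minterm $\le y$ is then in $\{y\}\cup Q$. A vector of height $k=d+1+j$, with $j\ge0$, has at least $\sum_{i=1}^d\binom ki\ge2^{d+1}-2+j$ positive proper $d$-descendants, all unqueried when the descent reaches it. Each height is visited at most once, so the round fails with probability at most

$$\sum_{j\ge0}p^{2^{d+1}-2+j}=\frac{p^{2^{d+1}-2}}{1-p}\le\frac12.$$

The last inequality is a rearrangement of $d\ge f(p)$. For these depths, $c$ may therefore be replaced by $\frac12$ in Theorem 2, and $\mathrm{E}[N]\le2m$.

## 5. One-Sided Errors

Angluin and Slonim also treat an oracle that replies "no" on hidden vectors. Following their idea, let **Reduce1** put in $Q$ every queried vector that is not answered "yes." Lemma 1 uses only that "yes" is given exactly on the positive vectors that are not hidden. Theorem 2 uses in addition that every queried, hidden positive vector enters $Q$. Both facts remain true, and each query still adds at most one vector to $Q$. Hence Theorem 2 holds for this oracle as well, again with $d=1$ for every fixed $p<1$.

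## 6. Future Directions

The factor $1/c$ is below 3.5 at $p=\frac12$, but it is at least $e^{p/(1-p)}$. Our depth-one bound is therefore useful mainly when $p$ is fixed. The bound of Bshouty and Eiron is polynomial in $1/(1-p)$ but quadratic in $m$. Can one algorithm make a number of queries that is linear in $m$ and polynomial in $n$ and $1/(1-p)$?

Lemma 1 also uses little about the cube. It needs only that an example of height $k$ offers $k$ untried ways to make progress. It would be interesting to find other concept classes whose counterexamples can be reduced with the same redundancy.

## References

Anastos, M., Diskin, S., Elboim, D., & Krivelevich, M. (2023). Climbing up a random subgraph of the hypercube. arXiv:2311.16631.

Angluin, D. (1988). Queries and concept learning. *Machine Learning, 2*, 319-342.

Angluin, D., Kriķis, M., Sloan, R., & Turán, G. (1997). Malicious omissions and errors in answers to membership queries. *Machine Learning, 28*, 211-255.

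Angluin, D., & Slonim, D. (1994). Randomly fallible teachers: Learning monotone DNF with an incomplete membership oracle. *Machine Learning, 14*, 7-26.

Bshouty, N., & Eiron, N. (2002). Learning monotone DNF from a teacher that almost does not answer membership queries. *Journal of Machine Learning Research, 3*, 49-57.

Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics, 23*, 493-507.

Fill, J., & Pemantle, R. (1993). Percolation, first-passage percolation, and covering times for Richardson's model on the $n$-cube. *Annals of Applied Probability, 3*, 593-629.

Karp, R. (1991). Probabilistic recurrence relations. In *Proceedings of the Twenty-Third Annual ACM Symposium on Theory of Computing*, (pp. 190-197). New Orleans, LA: ACM Press.

Valiant, L. (1984). A theory of the learnable. *Communications of the ACM, 27*, 1134-1142.
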